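# When is the prior predictive distribution of a deep ReLU network infinitely divisible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed priors for Bayesian neural networks can be obtained by composing finite Gaussian layers or by summing many independent non-Gaussian units. Sums produce exactly the infinitely divisible laws, so it is natural to ask whether composition leaves this class. The prior of a finite ReLU network is a mixture of Meijer-G densities and an atom. Each component is infinitely divisible, as are the Gaussian and normal log-normal limits of the mixture. We show that the mixture itself loses the property at the second hidden layer and regains it at a sharp critical depth. At large width $m$, the pre-activation vector of a layer fails to be infinitely divisible until depth $(\frac{\log 2}{10}+o(1))m^2$, and is compound Poisson from then on. The proof locates the complex zeros of a Mellin–Barnes integral. Finally, we show that four units detect the failure up to depths of order $m^2$, while three units do not.

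## 1 Introduction

Noci et al. (2021) and Zavatone-Veth and Pehlevan (2021) computed the prior predictive distribution of a finite ReLU network with Gaussian weights at one input. It consists of one Meijer-G density for each active subnetwork, together with an atom at zero that accounts for dead layers. Its tails become heavier with depth.

Heavy tails can also be built into a single wide layer by changing the prior of its units (Neal, 1996; Lee et al., 2023). For any activation and any prior, a limit of sums of i.i.d. units is *infinitely divisible* (ID): for every $N$, it is the law of a sum of $N$ i.i.d. terms. This suggests a question about the Meijer-G mixture. Is it infinitely divisible, or does depth create a prior that no sum of independent units can reproduce?

The evidence points towards divisibility. Linear networks have it, and so do ReLU networks with one hidden layer and both limiting laws identified by Noci et al. Nevertheless, the answer is negative over a long range of depths.

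**Contributions.** For networks of width $m$, we prove the following:

- At every fixed number $n\ge2$ of hidden layers and all large $m$, even a single output is not ID.
- For a full layer, or any growing number of outputs, divisibility returns at the sharp threshold $n\sim\frac{\log 2}{10}m^2$.
- For a fixed number $k$ of outputs, the failure lasts to depths of order $m^2$ if and only if $k\ge4$.

Section 3 fixes notation and recalls the facts we use. Section 4 presents the threshold and explains its constant. Section 5 treats a fixed number of outputs, and Section 6 draws consequences for prior design. Longer proofs are in the appendices.

## 2 Related Work

The closest works are the two exact characterizations cited above. Vladimirova et al. (2019) studied the tails, and Hanin and Nica (2020) proved the log-normal limit for depth proportional to width. More recently, Coulson and Wells (2026) used the continuous part of the prior as a Gaussian scale mixture in decision theory, and Nica and Ortmann (2026) developed finite-width approximations. Large deviation principles at fixed depth are due to Macci et al. (2024) and Vogel (2024). The rate function in Appendix B is a one-input case of theirs. Lee et al. (2023) build infinite-width limits from ID laws. To our knowledge, divisibility of the finite ReLU prior has not been studied.

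On the probabilistic side, log-normal variables and products of independent gamma variables are ID (Thorin, 1977; Bondesson, 1992). Mixing need not preserve divisibility, and zeros of transforms are a classical obstruction (Steutel and van Harn, 2004). A Gaussian variance mixture can be ID although its mixing law is not (Kelker, 1971), which is why the output dimension matters. We use Kristiansen's (1994) theorem on gamma mixtures and exponential tilting in the manner of Bahadur and Ranga Rao (1960). We also use the observation of Robert and Vargas (2010) that $\log_+(1/|\xi|)$ is positive definite exactly in dimensions at most three.

## 3 Background

### 3.1 Network and Prior

Consider a bias-free, fully connected ReLU network with $n=L-1$ hidden layers of width $m$ and output $\boldsymbol f\in\mathbb R^k$. Taking $k=m$ gives the pre-activations of layer $L$ in any deeper network. The weights are independent centred Gaussians, with variance $1$ in the first layer and $2/m$ afterwards, and the input has norm one. Other layer variances and nonzero inputs only rescale $\boldsymbol f$.

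Write $\mathsf G_a$ for a gamma variable of shape $a$, with $\mathsf G_0=0$. The Meijer-G formula is equivalent to

$$
\boldsymbol f\overset d=\sqrt V\,\boldsymbol Z,\qquad V=X_1\cdots X_n,\qquad X_l=\tfrac4m\,\mathsf G_{R_l/2}.
$$

Here $R_l\sim\mathrm{Bin}(m,\frac12)$ counts the active units of layer $l$, $\boldsymbol Z\sim\mathcal N(0,I_k)$, and the layers and $\boldsymbol Z$ are independent. We set

$$
\Lambda(s)=\mathbb Ee^{-sV},\qquad q=\mathbb P(V=0)=1-(1-2^{-m})^n,\qquad F(s)=\log\frac{\Lambda(s)}q .
$$

Asymptotic statements refer to arbitrary sequences of parameters with $m\to\infty$, and are therefore uniform. The letters $c,C$ denote positive constants independent of $m$.

### 3.2 Infinite Divisibility

We need three facts (see Sato, 1999, for the general theory).

**(F1)** If $V$ is ID, then it is compound Poisson with rate $-\log q$, and so is $\boldsymbol f$ for every $k$.

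**(F2)** For every $W\ge0$ independent of $\mathsf G_2$, the product $W\mathsf G_2$ is ID (Kristiansen, 1994). For $0<a<2$ we have $\mathsf G_a\overset d=\mathrm{Beta}(a,2-a)\,\mathsf G_2$. Hence $V$ is ID when $m\le4$. It is also ID when $n=1$, being a sum of $m$ independent terms of this form.

**(F3)** If $\boldsymbol f$ is ID, then $F(|\xi|^2/2)$ is the Fourier transform of a finite positive measure $\Pi$ on $\mathbb R^k$.

To see (F3), note that $-\log\Lambda(|\xi|^2/2)$ is bounded, so the Lévy–Khintchine formula writes it as $\int(1-\cos\langle\xi,y\rangle)\,\Pi(dy)$. Averaging over Gaussian $\xi$ of diverging variance gives $\Pi(\mathbb R^k)=-\log q$.

### 3.3 Mellin–Barnes Representation

For an integer $j\ge1$ and $\Re z<j/2$, let

$$
M_j(z)=\mathbb E[X_1^{-z};R_1\ge j]=2^{-m}\Big(\frac m4\Big)^z\sum_{r=j}^m\binom mr\frac{\Gamma(r/2-z)}{\Gamma(r/2)},
$$

and put $K_j=\log M_j$ on the real axis. For $0<t<j/2$,

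$$
\mathbb E\big[e^{-sV};\min_lR_l\ge j\big]=\frac1{2\pi i}\int_{\Re z=t}\Gamma(z)\,s^{-z}M_j(z)^n\,dz. \tag{1}
$$

Replacing $\Gamma(z)s^{-z}$ by $x^z$ gives $x$ times the density of $V$ on the same event. For $n\ge2$, Stirling's formula shows that (1) continues $\Lambda$ analytically to $|\arg s|\le\pi$. Moving the contour past $z=0$ shows that $\Lambda(s)\to1$ as $s\to0$ in this region.

## 4 The Critical Depth

Let $c_*=\frac{\log2}{10}\approx0.0693$.

> **Theorem 4.1.** For every $\varepsilon>0$ there is $m_0$ such that the following holds for all $m\ge m_0$.
>
> (a) If $2\le n\le(c_*-\varepsilon)m^2$, then $\boldsymbol f$ is not ID for any $k\ge m_0$, in particular for $k=m$.
>
> (b) If $n\ge(c_*+\varepsilon)m^2$, then $V$ is ID, and hence so is $\boldsymbol f$ for every $k$.

Part (b) requires positivity of a Lévy density at every scale and is proved in Appendix D. Here we state the two ingredients of part (a) and deduce it.

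**Bounded depth.** In this regime, divisibility would force a smoothness that the large deviations of $V$ do not have. Appendix B makes this precise.

> **Proposition 4.2.** Fix $n\ge2$. For all sufficiently large $m$, $\boldsymbol f$ is not ID for any $k\ge1$.

**Growing depth.** Define $\beta$ and $\theta>0$ by

$$
\beta=\frac{5n}m,\qquad e^{-\beta\theta^2/2}=2^{-m}.
$$

Then $\beta\theta=\sqrt{10n\log2}$, and $n=c_*m^2$ corresponds to $\theta=2$.

These parameters have a simple meaning. The bulk of $V$ is nearly log-normal with log-variance $\beta$. Its Laplace transform therefore decays locally like a power $s^{-t}$ whose exponent grows with $s$. When the transform has fallen to the level $q$ of the atom, the exponent has reached $\theta$. The next lemma, proved in Appendix C, describes this crossover.

> **Lemma 4.3.** Let $n\to\infty$, $\theta\ge1$ and $\theta\to\vartheta\in[1,\infty]$. There is $s_*=s_*(m,n)$ such that, for each $\zeta>0$,
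> $$
> g_m(\zeta):=\frac{F(s_*\zeta)}\theta\ \longrightarrow\ g(\zeta):=\begin{cases}\vartheta^{-1}\log(1+\zeta^{-\vartheta}),&\vartheta<\infty,\\ \log_+(1/\zeta),&\vartheta=\infty.\end{cases}
> $$
> Moreover, $0\le g_m(\zeta)\le C(1+\log_+(1/\zeta))$.

The zeros of $1+\zeta^{-\vartheta}$ enter the right half-plane exactly when $\vartheta>2$. This is the origin of $c_*$.

*Proof of Theorem 4.1(a).* Otherwise there is a sequence with $m,k\to\infty$ and $2\le n\le(c_*-\varepsilon)m^2$ along which $\boldsymbol f$ is ID. Proposition 4.2 forces $n\to\infty$, and we may assume $\theta\to\vartheta\in(2,\infty]$. Averaging (F3) over a Gaussian $\xi$ gives

$$
\mathbb E\,g_m(\zeta\chi_k^2/k)=\theta^{-1}\int e^{-\zeta s_*|y|^2/k}\,\Pi(dy),
$$

which is completely monotone in $\zeta$.

The monotone functions $g_m$ converge locally uniformly, and $\log_+(k/\chi^2_k)$ is uniformly integrable. So the left side tends to $g(\zeta)$. Thus $g$ is completely monotone and extends analytically to $\Re\zeta>0$. This is false for $\log_+(1/\zeta)$. It is also false for $2<\vartheta<\infty$, because $g'(\zeta)=-1/(\zeta(1+\zeta^\vartheta))$ has a pole at $e^{i\pi/\vartheta}$. ∎

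## 5 How Many Units Detect the Failure?

The quadratic scale is already visible with four outputs, but not with three.

> **Theorem 5.1.**
>
> (a) There is $c_0>0$ such that $\boldsymbol f$ is not ID whenever $k\ge4$ and $2\le n\le c_0m^2$.
>
> (b) For every $\varepsilon>0$ and all sufficiently large $m$, $\boldsymbol f$ is ID whenever $k\le3$ and $n\ge\varepsilon m^2$.

Both parts rest on the computation of Robert and Vargas (2010). Since $\log_+(1/|\xi|)=\int_0^1\mathbf 1\{|\xi|<b\}\,db/b$, its Fourier transform at a point of norm $y$ is

$$
\frac{4\pi\,(\operatorname{Si}y-\sin y)}{y^3}\ \text{ in }\mathbb R^3,\qquad\frac{4\pi^2\,(2-2J_0(y)-yJ_1(y))}{y^4}\ \text{ in }\mathbb R^4. \tag{2}
$$

The first function is strictly positive: its numerator increases on $(0,\pi]$, and $\operatorname{Si}y>1$ afterwards. The second takes negative values, since $yJ_1(y)$ is unbounded above.

*Proof of Theorem 5.1(a).* Marginals of ID vectors are ID, so take $k=4$. If no $c_0$ works, then $\boldsymbol f$ is ID along a sequence with $n\ge2$ and $n/m^2\to0$. Proposition 4.2 gives $n\to\infty$, and $\theta\to\infty$. By Lemma 4.3, $g_m(|\xi|^2)\to2\log_+(1/|\xi|)$ in $L^1(\mathbb R^4)$. By (F3), the limit has a nonnegative Fourier transform, contradicting (2). ∎

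Part (b) is proved in Appendix D.5. In particular, for large $m$ and $\varepsilon m^2\le n\le c_0m^2$, any three units of a layer are jointly ID, and no four are.

## 6 Consequences for Prior Design

Consider one-hidden-layer networks whose units contribute i.i.d. vectors to the output. Allow any activation and any prior for the units, both depending on the width. Every infinite-width limit of such networks is ID. In the ranges of Theorems 4.1(a) and 5.1(a), no such design reproduces the deep ReLU prior, even at one input.

Beyond the critical depth, one does. By (F1), $V$ is a sum of a $\mathrm{Poisson}(-\log q)$ number of i.i.d. jumps. Take $N$ units with activations in $\{-1,1\}$, and retain each with probability $-(\log q)/N$. Give each retained unit Gaussian outgoing weights whose common variance is an independent jump. As $N\to\infty$, the output at the given input converges in law to $\boldsymbol f$.

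## 7 Discussion

Infinite divisibility of the ReLU prior is not monotone in depth. It is decided by the competition between the log-normal bulk and the atom at zero, which the usual limits discard. The constant $c_*$ records the probability $\frac12$ that a unit is inactive, the log-variance $5/m$ of a layer, and the critical exponent $2$.

The obstruction involves exponentially rare events. It concerns exact representation and does not contradict the accuracy of the normal log-normal approximation. Our proofs give no explicit $m_0$. They also leave open the exact threshold for each fixed $k$, including its order of growth for $k\le3$.

# Appendix

## A Properties of the Mellin Transform

Let $\psi$ be the digamma function, and set

$$
\gamma_a(u)=\frac{|\Gamma(a+iu)|}{\Gamma(a)}=\prod_{l\ge0}\Big(1+\frac{u^2}{(a+l)^2}\Big)^{-1/2}.
$$

This increases with $a$. Uniformly for $a\ge\frac1{10}$,

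$$
-\log\gamma_a(u)\asymp\min(u^2/a,\ |u|). \tag{3}
$$

For the lower bound, keep the factors with $l\le\max(a,|u|)$. The two upper bounds follow from $\log(1+x)\le x$ and from comparison with an integral. In the same range of $a$, the variables $\sqrt a\log(\mathsf G_a/a)$ are tight.

> **Lemma A.1.** Let $1\le j=o(m)$, $-\infty<t\le2j/5$ and $N=m+|t|$. Let $Y$ be $-\log X_1$ under the law tilted by $X_1^{-t}\mathbf 1\{R_1\ge j\}/M_j(t)$. Then
> $$
> K_j''(t)=\operatorname{Var}Y\asymp N^{-1},\qquad\mathbb E|Y-\mathbb EY|^3=O(N^{-3/2}),\qquad|M_j(t+iu)|\le M_j(t)\gamma_N(u).
> $$
> If also $t=o(m)$, then $K_j''(t)\sim5/m$ and
> $$
> K_j(t)=\frac{5t(t+1)}{2m}+o\Big(\frac{1+t^2}m\Big),\qquad K_j'(t)=\frac5m\Big(t+\frac12\Big)+o\Big(\frac{1+|t|}m\Big). \tag{4}
> $$

*Proof.* Under the tilt, $R=R_1$ has weights $\pi_r\propto\binom mre^{w(r)}$ for $r\ge j$, where $w(r)=\log\frac{\Gamma(r/2-t)}{\Gamma(r/2)}$. Given $R=r$, we have $Y=\log(m/4)-\log\mathsf G_{r/2-t}$ and $r/10\le r/2-t\le N$. This proves the bound on $|M_j(t+iu)|$.

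If $t\ge0$, then $0\le-w'(r)\le Ct/r$, so $w$ oscillates by at most $Cj\log(m/j)=o(m)$. If $t<0$, then $w$ increases. In both cases the tilted probability of $R<m/4$ is $O(e^{-cm})$.

The second differences of $\log\binom mr$ are at most $-4/(m+2)$. On $r\ge m/4$ we have $w''\le0$ if $t\le0$, and $w''=o(1/m)$ if $t=o(m)$. These cases cover all admissible $t$. So on this range $\log\pi_r$ has second differences at most $-c/m$. The weights then decay geometrically on the scale $\sqrt m$ away from their mode $r_0$, and $\mathbb E|R-r_0|^p=O(m^{p/2})$ for each $p$.

For $r\ge m/4$, the variable $\log\mathsf G_{r/2-t}$ has fourth central moment $O(N^{-2})$. Its mean is within $C|r-r_0|/N$ of $\psi(r_0/2-t)$. For $r<m/4$, its third absolute moment about that value is $O(m^3N^{-3/2})$, and the factor $m^3$ is absorbed by $e^{-cm}$. This gives the third-moment bound and the upper bound on the variance. For the lower bound, $\operatorname{Var}Y\ge\mathbb E\psi'(R/2-t)\ge1/N$.

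Now let $t=o(m)$. Then $r_0\sim m/2$, and the second differences near $r_0$ are $-(4+o(1))/m$. Hence $(R-r_0)/\sqrt m\to\mathcal N(0,\frac14)$ with all moments, and

$$
K_j''(t)=\mathbb E\psi'(R/2-t)+\operatorname{Var}\psi(R/2-t)=\frac{4+1+o(1)}m .
$$

Since $\mathbb EX_1=1$, both $K_j(0)$ and $K_j(-1)$ are $O(e^{-cm})$. Integrating twice gives (4). ∎

> **Lemma A.2.** In the setting of Lemma A.1, let $n\to\infty$ and $\sigma^2=nK_j''(t)$. Suppose that functions $H=H_m$ satisfy $|H|\le C\gamma_N^{-n/2}$. Then
> $$
> \frac\sigma{\sqrt{2\pi}}\int_{\mathbb R}\Big(\frac{M_j(t+iu)}{M_j(t)}\Big)^ne^{-iunK_j'(t)}H(u)\,du
> $$
> is bounded. It tends to $1$ if $H(v/\sigma)\to1$ for every $v$.

*Proof.* Substitute $u=v/\sigma$. By Lemma A.1 and (3), the integrand is dominated by $Ce^{-c\min(v^2,|v|)}$. Apart from $H$, it is the characteristic function of a standardized sum of $n$ copies of $Y$. The Lyapunov ratio is $O(n^{-1/2})$, so this function tends to $e^{-v^2/2}$. ∎

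## B Proof of Proposition 4.2

The variable $X_l$ is an average of $m$ copies of $2Z_+^2$, with $Z$ standard normal. For $\lambda<\frac14$ we have $\mathbb Ee^{2\lambda Z_+^2}=\frac{1+w}2$, where $w=(1-4\lambda)^{-1/2}$. The Cramér rate function therefore takes the value $I(w)$ at the point $v(w)$, where

$$
v(w)=\frac{2w^3}{1+w},\qquad I(w)=\frac{w(w-1)}2-\log\frac{1+w}2,\qquad\frac{dI}{d\log v}=\frac{w(w-1)}2 .
$$

By Varadhan's lemma (Dembo and Zeitouni, 1998), for $u\ge0$,

$$
-\frac1m\log\Lambda(mu)\to\Phi(u)=\min_{w_1,\dots,w_n\ge0}\Big\{\sum_lI(w_l)+u\prod_lv(w_l)\Big\}.
$$

Taking all $w_l=1$ shows $0\le\Phi(u)\le u$.

Suppose that one coordinate of $\boldsymbol f$ is ID for infinitely many $m$. For these $m$, $\Lambda(m\xi^2)^{1/m}$ is a characteristic function, and so is the limit $e^{-\Phi(\xi^2)}$. The bound $\Phi(\xi^2)\le\xi^2$ gives a finite variance. Hence $\Phi$ is $C^2$ on $(0,\infty)$. We derive a contradiction.

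Fix $u>0$ and a minimizer. No $w_l$ vanishes, since $I'(0)<0=v'(0)$. The envelope theorem gives $\prod_lv(w_l)=\Phi'(u)$, so stationarity reads

$$
w_l(1-w_l)=z(u):=2u\Phi'(u)\in(0,\tfrac14].
$$

Let $w(u)\le\frac12$ be the smaller root, which is continuous in $u$. At most one $w_l$ is below $\frac12$. Indeed, $I$ is strictly concave in $\log v$ there, so two such coordinates could be moved in opposite directions to lower the sum at fixed product. Therefore $u=A(w(u))$ or $u=B(w(u))$, where

$$
A(w)=\frac{w(1-w)}{2v(1-w)^n},\qquad B(w)=\frac{w(1-w)}{2v(w)v(1-w)^{n-1}} .
$$

On $(0,\frac12]$, the function $A$ increases to $u_0=6^n/8$, and $B$ is bounded away from zero. They agree only at $\frac12$. Thus the first alternative holds for small $u$, and the second for $u>u_0$. Both define closed subsets of $(0,\infty)$, so they hold together somewhere. This forces $w(u_0)=\frac12$.

If $n\ge3$, then $(\log B)'(\frac12)=(n-2)(\log v)'(\frac12)>0$. So $B(w)\le u_0$ for $w\le\frac12$ near $\frac12$. This contradicts $B(w(u))=u$ as $u\downarrow u_0$.

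If $n=2$, the second alternative reads $u=(2+z)/(8z^2)$, which gives $z'(u_0)=-\frac1{34}$. But $z$ is $C^1$ and attains its maximum $\frac14$ at $u_0$. ∎

## C Proof of Lemma 4.3

Here $n=O(m^2)$, $q\sim n2^{-m}$ and $\theta\asymp m/\sqrt n=o(m)$. Put $j=\lceil6\theta\rceil$ and split

$$
\Lambda=q+\Lambda_-+\Lambda_+,
$$

where $\Lambda_+$ comes from the event $\min R_l\ge j$ and $\Lambda_-$ from $1\le\min R_l<j$.

**Wide subnetworks.** Let $s(t)=te^{nK_j'(t)}$, which increases for $t>0$. Take $t\in[\theta/2,2\theta]$ and apply Lemma A.2 to (1), with $H(u)=\mathbb E(\mathsf G_t/t)^{iu}$. We have $H(v/\sigma)\to1$ because $\sigma^2t\asymp\sqrt n\to\infty$. With (4), this yields

$$
\Lambda_+(s(t))\sim\frac{\Gamma(t)\,s(t)^{-t}M_j(t)^n}{\sqrt{2\pi}\,\sigma}=e^{-\beta t^2/2+o(m)}. \tag{5}
$$

Since $q=e^{-\beta\theta^2/2+o(m)}$, there is $t_*\sim\theta$ with $\Lambda_+(s(t_*))=q$. Define $s_*=s(t_*)$.

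Multiplying $H$ by $\zeta^{-iu}$ gives

$$
\Lambda_+(s(t)\zeta)\le C\zeta^{-t}\Lambda_+(s(t))\qquad\text{for all }\zeta>0. \tag{6}
$$

Now fix $\zeta$. If $\vartheta<\infty$, then $\sigma^2\sim\beta\to\infty$, and the same argument gives $\Lambda_+(s_*\zeta)/q\to\zeta^{-\vartheta}$. If $\vartheta=\infty$, then (4) and $\beta\theta\to\infty$ show that $s_*\zeta=s(t')$ for some $t'\sim\theta$. Using (6) at both $t_*$ and $t'$ gives $\Lambda_+(s_*\zeta)/q=\zeta^{-\theta}e^{o(\theta)}$.

**Narrow subnetworks.** Let $s\ge s_*e^{-\beta\theta/10}$. Since $\log(m/t_*)=O(\log n)=o(\beta\theta)$,

$$
\log(4s/m)\ge\beta\big(\tfrac9{10}\theta+\tfrac12\big)+o(\beta\theta).
$$

Suppose that $\min R_l=r\in[1,j)$ is attained at a given layer, and put $t=r/6<\theta$. Integrate out that layer, using $\mathbb Ee^{-y\mathsf G_{r/2}}=(1+y)^{-r/2}\le y^{-t}$. By (4), this event contributes at most

$$
\binom mr2^{-m}(4s/m)^{-t}M_r(t)^{n-1}\le\binom mr2^{-m}e^{-t\beta(0.9\theta-t/2+o(\theta))}\le\binom mr2^{-m}e^{-r\beta\theta/18}.
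$$

Now $me^{-\beta\theta/18}=O(\theta\sqrt n\,e^{-c\sqrt n})=o(\theta)$. Summing over $r$ and over the $n$ layers gives $\Lambda_-(s)\le2q\,(e^{o(\theta)}-1)$.

Together these estimates prove the convergence. With (6), they also prove the bound on $g_m$ for $\zeta\ge e^{-\beta\theta/10}$. For smaller $\zeta$, use $q\ge2^{-m}$ to get $g_m(\zeta)\le\beta\theta/2\le5\log(1/\zeta)$. ∎

## D Proofs of Infinite Divisibility

Throughout this appendix $n\asymp m^2$, so $\beta\asymp m$.

### D.1 Two Positivity Estimates

The first estimate controls the entire right tail. Define the real-valued function

$$
\rho_{j,b}(x)=\frac1{2\pi i}\int_{\Re z=t}\frac{x^zM_j(z)^n}{\Gamma(b-z)}\,dz,
$$

which does not depend on $t<j/2$.

> **Lemma D.1.** Fix $j$, $b$ and $t_1\le\min(2j/5,\ b-\frac1{10})$. For large $m$, $\rho_{j,b}>0$ on a half-line $[x_1,\infty)$ with $x_1=e^{-\beta(t_1+1/2)+o(m)}$.

*Proof.* For $t\le t_1$, put $a=b-t$ and $x(t)=e^{-nK_j'(t)}/a$. Then $\rho_{j,b}(x(t))$ is a positive multiple of the integral in Lemma A.2, with

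$$
H(u)=1/\mathbb E(\mathsf G_a/a)^{-iu}.
$$

Since $N\le Cma$ and $n/m\to\infty$, (3) gives $|H|=1/\gamma_a\le\gamma_N^{-n/2}$. Also $\sigma^2a\ge cn/m\to\infty$, so $H(v/\sigma)\to1$. Hence $\rho_{j,b}(x(t))>0$ for all $t\le t_1$ once $m$ is large. Finally, $x(t)$ is continuous and tends to infinity as $t\to-\infty$, and $x(t_1)$ is given by (4). ∎

The second estimate controls the left tail through subnetworks with a single active unit.

> **Lemma D.2.** Let $B$ be an independent $\mathsf G_{1/2}$ or $\mathrm{Beta}(\frac12,\frac32)$ variable. Let $p$ be the sub-probability density of $\frac4mBX_2\cdots X_n$ on the event $\{R_1=1;\ R_2,\dots,R_n\ge5\}$. Uniformly for $0<x\le e^{-5\beta/4}$,
> $$
> xp(x)\ge2^{-m}x^{1/2}e^{3\beta/8+o(m)}.
> $$

*Proof.* The density of $B$ is at least $cb^{-1/2}$ on $(0,\frac14]$. With $V'=X_2\cdots X_n$, this gives

$$
xp(x)\ge c\,2^{-m}x^{1/2}M_5(\tfrac12)^{n-1}\,\widetilde{\mathbb P}(V'\ge mx),
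$$

where $\widetilde{\mathbb P}$ tilts each layer as in Lemma A.1, with $j=5$ and $t=\frac12$. Under $\widetilde{\mathbb P}$, $-\log V'$ has mean $\beta+o(m)$ and variance $O(m)$. So the probability tends to one, and (4) finishes the proof. ∎

### D.2 Depths $n\ge m^2/5$

We show that $V\overset d=W\mathsf G_2$ for some independent $W\ge0$, so that (F2) applies. This form survives multiplication by further layers. We may therefore take $n=\lceil m^2/5\rceil$, for which $\beta\sim m$.

Construct a signed law for $W$ in three parts:

- Put mass $q$ at zero.
- On the event $1\le\min R_l\le4$, apply the beta–gamma identity in (F2) to the first layer with $R_l\le4$. This gives a positive measure, which dominates the density $p$ of Lemma D.2 for $B\sim\mathrm{Beta}(\frac12,\frac32)$.
- For the event $\min R_l\ge5$, use $\rho_{5,2}(x)\,dx/x$. This signed measure is finite, as one sees by taking $t=\pm1$.

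Since $\mathbb E\mathsf G_2^{-z}=\Gamma(2-z)$, Mellin inversion shows that multiplying by $\mathsf G_2$ recovers the law of $V$. It remains to check positivity.

By Lemma D.1 with $t_1=1.9$, the function $\rho_{5,2}$ can be negative only for $x\le e^{-2.4m+o(m)}$. Lemma A.2 at $t=1.9$ and (4) give $|\rho_{5,2}(x)|\le x^{1.9}e^{2.755m+o(m)}$. So in that range

$$
\frac{|\rho_{5,2}(x)|}{xp(x)}\le x^{1.4}e^{(2.38+\log2)m+o(m)}\le e^{(\log2-0.98)m+o(m)}\to0 .
$$

Thus the law of $W$ is positive, and $V$ is ID. ∎

### D.3 The Laplace Transform in the Complex Plane

For $n<m^2/5$ we have $\theta>\sqrt{2\log2}>1$. Passing to subsequences, it remains to prove two statements for large $m$:

1. If $\theta\to\vartheta\in(1,2)$, then $V$ is ID.
2. If $\theta\to\vartheta\in[2,\infty)$, then $\boldsymbol f$ is ID for $k=3$.

We keep the notation of Appendix C and may take $j$ constant. Put $D_\pm(\zeta)=\Lambda_\pm(s_*\zeta)/q$. These are Laplace transforms of nonnegative functions $h_\pm$. Let

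$$
\zeta_0=\frac{s(1/3)}{s_*}=e^{\beta(1/3-\theta)+o(m)},\qquad\zeta_1=\frac{s(2\theta)}{s_*}=e^{\beta\theta+o(m)}.
$$

> **Lemma D.3.** There are $\delta,\delta'>0$ with $\delta\zeta_0^{-1/3}\to0$ and $\delta^2=o(\delta')$ such that, for $|\arg\zeta|\le\pi$:
>
> (i) $|D_+(\zeta)|\le C|\zeta|^{-t_*}$, and $D_+(\zeta)\to\zeta^{-\vartheta}$ locally uniformly for $\zeta\neq0$.
>
> (ii) If $|\zeta|=s(t)/s_*\in[\zeta_0,\zeta_1]$, then $D_+(\zeta)\sim e^{-it\arg\zeta}D_+(|\zeta|)$. Also, $xh_+(x)\asymp D_+(1/x)$ for $1/x\in[\zeta_0,\zeta_1]$.
>
> (iii) $|D_-(\zeta)|\le\delta|\zeta|^{-1/3}$. The same bound holds for $D_+$ when $|\zeta|\ge\zeta_1$.
>
> (iv) $xh_-(x)\le\delta x^{1/3}$ for all $x>0$, and $xh_-(x)\ge\delta'x^{1/2}$ for $x\le e^{\beta/4}$.

*Proof.* For bounded $t$ we have $\sigma\to\infty$, and $e^{\pi|u|}\le C\gamma_N(u)^{-n/2}$ by (3). So the argument for (5) and (6) applies to all $t\in[\frac13,2\theta]$ and to complex $\zeta$. For the density, take $H(u)=t^{-iu}$. This proves (i) and (ii).

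On the line $z=\frac13+iu$ we have $|M_1(z)-M_j(z)|\le Cm^j2^{-m}$. Therefore

$$
|M_1(z)^n-M_j(z)^n|\le Cn\,m^j2^{-m}\big(M_1(\tfrac13)\gamma_N(u)\big)^{n-1}.
$$

Insert this in (1) and in the corresponding density formula, and use $s_*=e^{\beta(\theta+1/2)+o(m)}$. This gives the upper bounds on $D_-$ and $h_-$, while Lemma D.2 gives the lower bound on $h_-$. The constants are

$$
\delta=e^{\beta(1/18-\theta/3)+o(m)},\qquad\delta'=e^{\beta(1/8-\theta/2)+o(m)},
$$

which satisfy the two stated relations. The last claim of (iii) follows from (i), since $\zeta_1^{1/3-t_*}=e^{\beta(\theta/3-\theta^2)+o(m)}=o(\delta)$. ∎

Fix $0<\varphi<\pi/\vartheta$. Let $\mathcal C$ run from $0$ to $-\frac14$ along the upper side of the negative axis. It then follows the circle clockwise to $\frac14e^{i\varphi}$, and the ray of angle $\varphi$ to infinity. Write $F_*(\zeta)=F(s_*\zeta)$.

> **Lemma D.4.** For large $m$, $\Lambda(s_*\zeta)$ has no zeros in the closed region between $\mathcal C$ and the positive axis. There $F_*(\zeta)\to\log(1+\zeta^{-\vartheta})$ for $\zeta\ne0$, and $F_*=O(1)$ on the arc and the ray. The function $\alpha(\lambda)=-\Im F_*(\lambda e^{i\pi})$ satisfies
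> $$
> 0<\alpha\le C\ \text{ on }(0,\tfrac14],\qquad\alpha\ge\tfrac12\ \text{ on }[\zeta_0,\tfrac14].
> $$

*Proof.* For $|\zeta|\ge\frac14$ and $0\le\arg\zeta\le\varphi$, (i) and (iii) give $\Lambda(s_*\zeta)/q=1+\zeta^{-\vartheta}+o(1)$ uniformly. This stays away from zero because $\vartheta\varphi<\pi$.

For $\zeta_0\le|\zeta|\le\frac14$ we have $D_+(|\zeta|)\ge D_+(\frac14)\ge4$. By (ii) and (iii),

$$
\Lambda(s_*\zeta)/q=D_+(|\zeta|)\,e^{-it\arg\zeta}(1+\eta),\qquad|\eta|\le\tfrac13. \tag{7}
$$

So there are no zeros here, and $|\alpha-\pi t|\le\arcsin\frac13$, where $\frac13\le t\le2\theta$.

Finally consider the upper half-disc $|\zeta|\le\zeta_0$. By (1) and the reflection formula,

$$
\Im\Lambda(ye^{i\pi})=-\pi\rho_{1,1}(1/y).
$$

Lemma D.1 with $t_1=\frac25$ shows that this is negative for $y\le s(\frac13)=e^{5\beta/6+o(m)}$. On the positive axis, $\Lambda$ is positive. On the semicircle, (7) holds with $t=\frac13$. So the image of the boundary avoids the ray $i[0,\infty)$. By the argument principle, the image of the whole half-disc avoids it. Thus there are no zeros, and $0<\alpha<\pi$ on $(0,\zeta_0]$.

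The convergence and boundedness of $F_*$ now follow from (i) and (iii). ∎

### D.4 Proof of Theorem 4.1(b)

Let $1<\vartheta<2$ and choose $\pi/2<\varphi<\pi/\vartheta$. Since $F_*(\zeta)=O(|\zeta|^{-1/3})$ at infinity, Cauchy's formula gives

$$
F_*(\lambda)=\frac1\pi\Im\int_{\mathcal C}\frac{F_*(\zeta)}{\lambda-\zeta}\,d\zeta\qquad(\lambda>0). \tag{8}
$$

Hence $F_*$ is the Laplace transform of

$$
\nu(x)=\frac1\pi\Im\int_{\mathcal C}e^{\zeta x}F_*(\zeta)\,d\zeta .
$$

If $\nu\ge0$, then $\int\nu=-\log q$, and $s_*V$ is compound Poisson with Lévy density $\nu$. By compactness, it suffices to show that $\nu(x_m)>0$ eventually whenever $x=x_m$ converges in $[0,\infty]$.

**Large jumps, $x\to\infty$.** Put $\lambda_0=\max(\zeta_0,1/x)$, which tends to zero. By Lemma D.4, the negative axis contributes

$$
\frac1\pi\int_0^{1/4}e^{-\lambda x}\alpha(\lambda)\,d\lambda\ge\frac{\lambda_0}{2\pi}e^{-2\lambda_0x}.
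$$

The rest of $\mathcal C$ contributes $O(e^{-cx})$. This is of smaller order because $1/x\le\lambda_0\to0$.

**Intermediate jumps, $x\to x_\infty\in(0,\infty)$.** Only the bounded function $\alpha$ enters on the negative axis, so dominated convergence applies. It gives $\nu(x)\to\nu_\infty(x_\infty)$, where $\nu_\infty$ has Laplace transform $\log(1+\zeta^{-\vartheta})$. Expanding the logarithm for $\zeta>1$ shows

$$
x\nu_\infty(x)=\vartheta\sum_{l\ge1}\frac{(-1)^{l+1}x^{l\vartheta}}{\Gamma(1+l\vartheta)}=\vartheta\,\mathbb E\big[1-\cos(x^{\vartheta/2}T)\big].
$$

Here $T$ has the Mittag-Leffler law with moments $\mathbb ET^l=l!/\Gamma(1+l\vartheta/2)$. Because $\vartheta/2<1$, this law exists and has a density (Feller, 1971, XIII.8). So $\nu_\infty>0$.

**Small jumps, $x\to0$.** Put $D=D_++D_-$, so that $F_*=\log(1+D)$. The integral defining $\nu$, with $D$ in place of $F_*$, equals $h_++h_-$. Deform $\mathcal C$ to follow the positive axis to $1/x$, then the circle to $e^{i\varphi}/x$, and then the ray. The first piece has no imaginary part. On the others, $D=o(1)$ by (i) and (iii). Using (ii), (iii) and the monotonicity of $D_+$ on the positive axis,

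$$
x\,|\nu-h_+-h_-|(x)\le C\sup_{|\zeta|\ge1/x}|D(\zeta)|^2\le C\,D_+(1/x)^2\,\mathbf 1\{1/x\le\zeta_1\}+C\delta^2x^{2/3}.
$$

The first term is $o(xh_+(x))$ by (i) and (ii). The second is $o(xh_-(x))$ by (iv). Hence $\nu(x)>0$. ∎

### D.5 Proof of Theorem 5.1(b)

Let $2\le\vartheta<\infty$, and choose any $\varphi\in(0,\pi/\vartheta)$. Formula (8) still holds. Let $\kappa$ be the inverse Fourier transform of $F_*(|\xi|^2)$ on $\mathbb R^3$. If $\kappa\ge0$, it has mass $-\log q$, and $\sqrt{2s_*}\,\boldsymbol f$ is compound Poisson with Lévy density $\kappa$.

Using (8) and the resolvent kernel of the Laplacian,

$$
\kappa(y)=\frac1{4\pi^2|y|}\,\Im\int_{\mathcal C}e^{-|y|\sqrt{-\zeta}}F_*(\zeta)\,d\zeta .
$$

On $\mathcal C$ we have $\Re\sqrt{-\zeta}\ge c|\zeta|^{1/2}$. So the right side converges absolutely and is $O(|y|^{-7/3})$ for fixed $m$. This justifies the identity against Schwartz functions by Fubini's theorem. It also shows that $\kappa$ is continuous away from zero.

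**Large jumps, $|y|\to\infty$.** Put $\lambda_0=\max(\zeta_0,|y|^{-2})$. The negative axis contributes at least $\frac12\lambda_0e^{-|y|\sqrt{2\lambda_0}}$ to the imaginary part. The rest contributes $O(e^{-c|y|})$. Hence $\kappa(y)>0$ eventually.

**Bounded jumps.** Write $d(\xi)=D_-(|\xi|^2)$, so that $0\le d\le\delta|\xi|^{-2/3}$. Then

$$
F_*(|\xi|^2)=d-\frac{d^2}2+\frac{d^3}3-\frac{d^4}4+Q,\qquad Q=\int_0^d\frac{v^4\,dv}{1+v}+\log\Big(1+\frac{D_+(|\xi|^2)}{1+d}\Big).
$$

The first term of $Q$ is at most $\min(d^4,d^5)$, which tends to zero in $L^1(\mathbb R^3)$. By (i) and $2\vartheta>3$, the second converges in $L^1(\mathbb R^3)$ to

$$
\log(1+|\xi|^{-2\vartheta})=\int_0^\infty\log_+\frac b{|\xi|}\cdot\frac{4\vartheta^2b^{2\vartheta}}{(1+b^{2\vartheta})^2}\,\frac{db}b .
$$

By (2), this limit has a continuous, strictly positive Fourier transform. So on any fixed ball, the inverse transform of $Q$ is positive for large $m$.

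It remains to treat the polynomial in $d$. The function $d$ is the Fourier transform of

$$
\tilde h(y)=\int_0^\infty(4\pi x)^{-3/2}e^{-|y|^2/(4x)}h_-(x)\,dx .
$$

By (iv), $\tilde h(y)\le C\delta|y|^{-7/3}$ everywhere, and $\tilde h(y)\ge c\delta'|y|^{-2}$ on any fixed ball. The composition formula for Riesz kernels then gives

$$
\tilde h^{*2}(y)\le C\delta^2|y|^{-5/3},\qquad\tilde h^{*4}(y)\le C\delta^4|y|^{-1/3}.
$$

Since $\delta^2=o(\delta')$ and $\delta\to0$, both are $o(\tilde h)$ uniformly on the ball. Thus $\tilde h-\frac12\tilde h^{*2}+\frac13\tilde h^{*3}-\frac14\tilde h^{*4}\ge0$ there.

The two cases show that $\kappa\ge0$ on $\mathbb R^3$ for large $m$. The cases $k=1,2$ follow by taking marginals. ∎
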